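\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\para}[1]{\medskip\par\noindent{\bf #1}}

\title{Optimal Histograms under Partial Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partial differential privacy (DP) lets the privacy parameter depend on how much of a record changes. Ghazi, Kumar, Manurangsi, and Steinke showed that, with parameter $\eps_0$ per attribute, a histogram over $\{0,1\}^d$ can be released with error $\nu$ and failure probability $\eta$ from $O(\log(d/\eta)\log(1/\nu)/(\eps_0\nu))$ records. We determine the optimal sample complexity. For $\nu\ge 2^{-d}$ and $\eps_0\le1$, it is $\Theta(\log(d/\nu\eta)/(\eps_0\nu))$ under pure privacy and $\Theta(\sqrt{\log(d/\nu\eta)}/(\eps_0\nu))$ under concentrated privacy. Both rates are attained in near-linear expected time. They are special cases of a characterization, tight up to absolute constants, for arbitrary privacy metrics on finite domains. For pure per-attribute privacy in high dimension we also find the leading constant.
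\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS06} hides an arbitrary change to one person's record. When records are long this is expensive: a histogram of $d$-bit records has $\ell_\infty$ error $\Omega(d/\eps)$ under $\eps$-DP \cite{HT10}. Ghazi, Kumar, Manurangsi, and Steinke \cite{GKMS23} studied \emph{partial DP}, in which a metric specifies how well each particular change is hidden. In the \emph{per-attribute} case, changing one attribute of one record costs $\eps_0$. Their histogram theorem states that
\begin{equation}\label{eq:old}
n=O\Big(\frac{\log(d/\eta)\cdot\log(1/\nu)}{\eps_0\nu}\Big)
\end{equation}
records suffice to estimate all $2^d$ counts to within $\nu n$ with probability $1-\eta$, in expected time $\mathrm{poly}(nd/\eta\nu)$. They also proved a lower bound of $\Omega(\log d/(\eps_0\nu))$.

Three questions remain. First, the two bounds do not match: for $\nu=1/d$ they put the error in the counts between $\log d/\eps_0$ and $\log^2 d/\eps_0$. Second, relaxing pure DP to concentrated DP reduces the standard histogram error from $d$ to $\sqrt d$, but the bound in \cite{GKMS23} for per-attribute concentrated DP is still linear in $\log d$. Third, the theorem treats only binary attributes that are all equally sensitive, and \cite{GKMS23} leave unequal parameters and other metrics to future work. So we ask: \emph{Given a privacy metric, how many records does a histogram need?} This paper gives the answer up to an absolute constant.

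\subsection{Contributions}

All our upper bounds come from one algorithm, an exponential mechanism over lists whose score contains a transportation cost.

(i) We characterize the sample complexity of histograms for arbitrary metrics on finite domains, under both pure and concentrated partial DP (Theorem~\ref{thm:main}). It is $\Theta(\kappa/\nu)$, where $\kappa$ is an explicit measure of how crowded the metric is. The lower bound needs only a mild nondegeneracy condition.

(ii) For per-attribute privacy, this turns the product of logarithms in \eqref{eq:old} into a sum, and under concentrated privacy into the square root of that sum (Corollary~\ref{cor:attr}). The bounds are tight in all parameters simultaneously. They extend to any alphabets and to a different parameter for each attribute, and the expected running time is $O(nd\log n)$.

(iii) For pure per-attribute privacy with $\log(1/\nu\eta)=o(\log d)$, we show that the sample complexity is $(\frac12+o(1))\ln d/(\eps_0\nu)$ (Theorem~\ref{thm:sharp}).

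Table~\ref{tab} compares these bounds with the best earlier ones that we know of.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lcc}
\toprule
 & \cite{GKMS23} & This paper\\
\midrule
Pure ($\eps_0$-$\nabla_0$DP) & $O\big(\frac{\log(d/\eta)\log(1/\nu)}{\eps_0\nu}\big)$, \ $\Omega\big(\frac{\log d}{\eps_0\nu}\big)$ & $\Theta\big(\frac{\log(d/\nu\eta)}{\eps_0\nu}\big)$\\
Concentrated ($\eps_0$-$\nabla_0$CDP) & $O\big(\frac{\log(d/\eta)\log(1/\nu)}{\eps_0\nu}\big)$ & $\Theta\big(\frac{\sqrt{\log(d/\nu\eta)}}{\eps_0\nu}\big)$\\
Pure, $\nu,\eta$ fixed, $d\to\infty$ & $\Theta\big(\frac{\log d}{\eps_0}\big)$ & $(\frac12+o(1))\frac{\ln d}{\eps_0\nu}$\\
Expected time & $\mathrm{poly}(nd/\eta\nu)$ & $O(nd\log n)$\\
\bottomrule
\end{tabular}
\caption{Sample complexity and running time for histograms on $\{0,1\}^d$, where $\eps_0\le1$, $2^{-d}\le\nu\le0.1$, and $\eta\le0.1$.}\label{tab}
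\end{table}

\section{Definitions \& Basic Properties}

Throughout, $\X$ is a finite set with $|\X|\ge2$ and $\eps$ is a metric on $\X$. We fix an error parameter $\nu\in(0,0.1]$ and a failure probability $\eta\in(0,0.1]$. All constants hidden by asymptotic notation are absolute.

\subsection{Partial Differential Privacy}

Let $\D_\lambda(P\|Q)=\frac1{\lambda-1}\ln\E_P[(dP/dQ)^{\lambda-1}]$ be the R\'enyi divergence of order $\lambda>1$. Write $\D_\infty$ for its limit and $\D_*=\sup_{\lambda>1}\D_\lambda/\lambda$.

\begin{definition}[Partial DP and Partial CDP \cite{GKMS23}]
A randomized algorithm $M$ on $\X^n$ is \emph{$\eps$-$\nabla$DP} if $\D_\infty(M(x)\|M(x'))\le\eps(a,b)$ whenever $x'$ arises from $x$ by changing one record from $a$ to $b$. It is \emph{$\eps$-$\nabla$CDP} if instead $\D_*(M(x)\|M(x'))\le\frac12\eps(a,b)^2$ for all such pairs.
\end{definition}

We treat the two notions together by means of an exponent $p\in\{1,2\}$. The term \emph{$(\eps,p)$-private} means $\eps$-$\nabla$DP if $p=1$ and $\eps$-$\nabla$CDP if $p=2$.

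On a product $\X=\X_1\times\dots\times\X_d$ with all $|\X_j|\ge2$, a \emph{weighted Hamming metric} has the form $\eps(a,b)=\sum_{j:a_j\ne b_j}\eps_j$. We order the attributes so that $0<\eps_1\le\dots\le\eps_d$, and put
\[
\Delta_j=\sum_{i\le j}(|\X_i|-1),\qquad \Delta=\Delta_d .
\]
Thus $\Delta=d$ for binary attributes. If every $\eps_j$ equals $\eps_0$, the two notions are called \emph{per-attribute} and are written $\eps_0$-$\nabla_0$DP and $\eps_0$-$\nabla_0$CDP.

We use three standard facts \cite{DMNS06,BS16}.
\begin{itemize}
\item \emph{Composition.} Bounds on $\D_\infty$ add under adaptive composition, as do bounds on $\D_*$. Post-processing increases neither.
\item \emph{Group privacy.} If $s$ records change from $a$ to $b$, the bounds in the definition hold with $s\,\eps(a,b)$ in place of $\eps(a,b)$.
\item \emph{Noise addition.} Let $Z$ have density proportional to $e^{-|\beta z|^p}$, so that $Z$ is Laplace or Gaussian. Then $\Pr[|Z|>t]\le e^{-(\beta t)^p}$. Moreover, $\D_\infty(Z\|Z\pm1)=\beta$ if $p=1$, and $\D_*(Z\|Z\pm1)=\beta^2$ if $p=2$.
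\end{itemize}

\subsection{The Resolution of a Metric}

Roughly speaking, a private algorithm must mistake $s$ copies of $a$ for $s$ copies of $u$ with probability at least $e^{-(s\eps(a,u))^p}$. The following quantity is the value of $s$ at which these mistakes, summed over $1/\nu$ possible heavy hitters, add up to $\eta$.

\begin{definition}[Resolution]
Let $m=\min\{\lfloor1/\nu\rfloor,|\X|\}$. For $s\ge0$ define
\[
w_s(a)=\sum_{u\in\X\setminus\{a\}}e^{-(s\,\eps(a,u))^p},\qquad
W(s)=\max_{A\subseteq\X,\ |A|=m}\ \sum_{a\in A}w_s(a).
\]
The \emph{resolution} $\kappa=\kappa_p(\eps,\nu,\eta)$ is the solution of $W(\kappa)=\eta$.
\end{definition}

The solution exists and is unique, since $W$ is continuous and decreases strictly from $W(0)\ge2$ to $0$.

\begin{lemma}\label{lem:W}
\emph{(a)} For $c\ge1$, we have $W(cs)\le W(s)^c$.

\emph{(b)} If $\omega\in[0,1]^\X$ and $\sum_a\omega_a\le3/\nu$, then $\sum_a\omega_a\le4m$ and $\sum_a\omega_aw_s(a)\le4W(s)$.

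\emph{(c)} For a weighted Hamming metric, $s_0\le\kappa\le2s_0$, where $s_0=\max_{j}\big(\ln(\Delta_jm/\eta)\big)^{1/p}/\eps_j$.
\end{lemma}

\begin{proof}
(a) Multiplying $s$ by $c$ replaces each summand $z\in[0,1]$ by $z^{c^p}\le z^c$, and $\sum z^c\le(\sum z)^c$.

(b) We have $\sum_a\omega_a\le\min\{3/\nu,|\X|\}\le4m$. So $\omega/4$ lies in $[0,1]^\X$ and has total at most $m$. Its inner product with $w_s$ is therefore at most the sum of the $m$ largest values of $w_s$.

(c) Here $w_s(a)=w_s$ does not depend on $a$, so $W(s)=mw_s$. Put
\[
z_j(s)=(|\X_j|-1)e^{-(s\eps_j)^p},\qquad g(s)=\sum_jz_j(s),\qquad \bar w_s=\prod_j(1+z_j(s))-1 .
\]
Then
\begin{equation}\label{eq:g}
g(s)\le w_s\le\bar w_s\le e^{g(s)}-1 .
\end{equation}
The first inequality keeps only the points that differ from $a$ in one attribute, and the second uses $(\sum\eps_j)^p\ge\sum\eps_j^p$. For the index $j$ that attains $s_0$, we get $g(s_0)\ge\Delta_je^{-(s_0\eps_j)^p}=\eta/m$. Hence $\kappa\ge s_0$. On the other hand, with $\Delta_0=0$,
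\[
g(2s_0)\le\Big(\frac\eta m\Big)^2\sum_j\frac{\Delta_j-\Delta_{j-1}}{\Delta_j^2}\le\Big(\frac\eta m\Big)^2\sum_{i\ge1}\frac1{i^2}\le2\Big(\frac\eta m\Big)^2 .
\]
Since $e^y-1\le2y$ on $[0,1]$, this gives $W(2s_0)\le4\eta^2/m\le\eta$.
\end{proof}

\section{Related Work}

\para{Definitions.}
We use the formulation of \cite{GKMS23}. It is an instance of metric DP \cite{CABP13} and is related to Blowfish privacy \cite{HMD14}. The per-attribute case is the attribute DP of \cite{KM11}.

\para{Algorithms.}
The closest work is \cite{GKMS23}, whose algorithm merges lists of frequent substrings along a binary tree of attributes, using the biased thresholds of PrivTree \cite{ZXX16}. The threshold rises by $\Theta(\log(1/\nu)/\eps_0)$ at each of $\log d$ levels, which accounts for the product in \eqref{eq:old}. Our algorithm has no levels.

Linear queries and frequency estimation under metric-based privacy have been studied in \cite{HMD15,KPAK20,ICC24}. Under standard pure DP, sparse histograms can be released efficiently with optimal error \cite{CPST12,BV19,KLW25}. Heavy nodes in trees have received recent attention under both approximate DP \cite{BCXY26} and pure DP \cite{LW26}. The pure-DP results in these last two lines of work protect whole records, so their error is necessarily linear in the bit length of a record.

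\para{Techniques.}
We instantiate the exponential mechanism \cite{MT07}. Scoring an output by the cost of changing the data until the output is correct is the idea behind the inverse sensitivity mechanism \cite{JS13,AD20}. A distance penalty is also central to the query release mechanism of \cite{Fit26}, and network flows were used to control sensitivity in \cite{KNRS13}. The mechanisms of \cite{GJMR22,LW26} select an entire list or subtree in one draw. Like Lebeda and Wu \cite{LW26}, we bound errors element by element and so avoid a union bound over all candidates. Sampling empty cells implicitly goes back to \cite{CPST12}, and subgaussian privacy loss to \cite{DR16,BS16}. Our lower bound is a packing argument in the manner of \cite{HT10,BS16,GKMS23}. What we add is the joint transportation score, its analysis by comparison with a product distribution, and the resulting characterization.

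\section{Histograms \& Heavy Hitters}\label{sec:hist}

\begin{definition}[Histogram Problem]
For $x\in\X^n$ and $v\in\X$, let $f_v=|\{i:x_i=v\}|$. An algorithm is \emph{$(\nu,\eta)$-accurate} if, on every $x\in\X^n$, its output $\hat f\in\mathbb{R}^\X$ satisfies $\max_v|\hat f_v-f_v|\le\nu n$ with probability at least $1-\eta$.
\end{definition}

Our output is succinct: it consists of a list of at most $3/\nu$ elements with their estimates, and one default value for all other elements. Running times are in the real RAM model. Exponentials, operations on a single attribute value, and exact uniform, Poisson, Laplace, and Gaussian samples have unit cost.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every finite metric space $(\X,\eps)$, every $p\in\{1,2\}$, and all $\nu,\eta\in(0,0.1]$. Let $\kappa=\kappa_p(\eps,\nu,\eta)$.
\begin{itemize}
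\item[(a)] If $n\ge C\kappa/\nu$, there is an $(\eps,p)$-private, $(\nu,\eta)$-accurate algorithm on $\X^n$.
\item[(b)] For a weighted Hamming metric, this algorithm takes expected time $O(nd\log(2n))$.
\item[(c)] If $\max_aw_1(a)>2\eta$, every $(\eps,p)$-private, $(\nu,\eta)$-accurate algorithm on $\X^n$ has $n\ge\kappa/(40\nu)$.
\end{itemize}
\end{theorem}

The condition in (c) excludes metrics that barely hide even a single record. It holds as soon as two points are at distance at most $1$. Substituting Lemma~\ref{lem:W}(c) gives the following improvement of \eqref{eq:old}.

\begin{corollary}\label{cor:attr}
For a weighted Hamming metric with $\eps_1\le1$, the sample complexity of the histogram problem is
\[
\Theta\bigg(\frac1\nu\,\max_{j\in[d]}\frac{\big(\ln(\Delta_jm/\eta)\big)^{1/p}}{\eps_j}\bigg).
\]
In particular, on $\{0,1\}^d$ with $\eps_0\le1$ and $m=\min\{\lfloor1/\nu\rfloor,2^d\}$, it is
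\[
\Theta\Big(\frac{\ln(dm/\eta)}{\eps_0\nu}\Big)\ \text{ under $\eps_0$-$\nabla_0$DP},\qquad
\Theta\Big(\frac{\sqrt{\ln(dm/\eta)}}{\eps_0\nu}\Big)\ \text{ under $\eps_0$-$\nabla_0$CDP}.
\]
The upper bounds hold for all values of the privacy parameters.
\end{corollary}

For example, at $\nu=1/d$ and constant $\eta$, the error in the counts drops from $O(\log^2d/\eps_0)$ to $\Theta(\log d/\eps_0)$ and $\Theta(\sqrt{\log d}/\eps_0)$, respectively. With a different choice of parameters, the same algorithm attains the optimal leading constant.

\begin{theorem}\label{thm:sharp}
Let $\X$ be a product domain, $\eps_0\in(0,1]$, and $\gamma\in(0,0.1]$. If
\[
n\ \ge\ \frac1{\eps_0\nu}\max\Big\{\frac{\ln\Delta}{2(1-7\gamma)},\ \frac6{\gamma^2}\ln\frac1{\gamma\nu\eta}\Big\},
\]
then there is an $\eps_0$-$\nabla_0$DP, $(\nu,\eta)$-accurate algorithm with expected time $O(nd\log(2n))$. Conversely, every $\eps_0$-$\nabla_0$DP, $(\nu,\eta)$-accurate algorithm has $n\ge\ln\Delta/(2\eps_0\nu)$.
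\end{theorem}

If $\ln(1/\nu\eta)=o(\ln\Delta)$, we may let $\gamma$ tend to $0$ slowly, and the two bounds agree up to a factor of $1+o(1)$.

\subsection{Our Algorithm}

The usual algorithm lists every element whose noisy count exceeds a threshold. It treats all empty cells alike, so the threshold must be high enough to suppress $|\X|$ of them. Partial DP permits more: an element far from the data may be listed with much smaller probability than an element near the data.

A natural way to exploit this is to penalize each element by the total distance to its $k$ nearest records. However, one record may be among the nearest records of many listed elements, so the sum of these penalties has large sensitivity. We therefore make the elements of the list \emph{share} the records. Each record supplies one unit of mass, each listed element demands $k$ units, and the list pays for the cheapest way to meet all demands.

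Formally, let $\rho$ be a metric on $\X$ and let $k\in(0,n]$ be a real number.
\begin{itemize}
\item A list $L\subseteq\X$ is \emph{admissible} if $k|L|\le n$.
\item A \emph{plan} for $L$ is a matrix $\pi\in\mathbb{R}_{\ge0}^{[n]\times L}$ with row sums at most $1$ and column sums equal to $k$. Every admissible list has a plan, for example the one with all entries $k/n$.
\item The \emph{transportation cost} of an admissible list is $T_x(L)=\min_\pi\sum_{i,u}\pi(i,u)\,\rho(x_i,u)$.
\item We write $\psi(z)=\mathrm{sign}(z)|z|^p$.
\end{itemize}

\begin{algorithm}[h]
\caption{\textsc{TransportHistogram}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x\in\X^n$.
\STATE \textbf{Parameters:} $p\in\{1,2\}$, metric $\rho$, demand $k$, margin $t>0$, weights $\beta_v>0$, default value $f_{\mathrm{def}}$.
\STATE For $v\in\X$, define $\theta_v=\psi\big(\beta_v(f_v-k-t)\big)$.
\STATE Draw an admissible list $L$ with probability $P_x(L)\propto e^{q_x(L)}$, where
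\[q_x(L)=\sum_{v\in L}\theta_v-T_x(L)^p .\]
\STATE For $v\in L$, set $\hat f_v=f_v+Z_v$, where the $Z_v$ are independent with densities $\propto e^{-|\beta_vz|^p}$.
\STATE \textbf{Output:} $L$ and $(\hat f_v)_{v\in L}$, with $\hat f_v=f_{\mathrm{def}}$ for all $v\notin L$.
\end{algorithmic}
\end{algorithm}

For Theorem~\ref{thm:main} we use
\begin{equation}\label{eq:params}
k=t=\frac{\nu n}3,\qquad \rho=\frac{\eps}{C_0},\qquad \beta_v=\min_{u\ne v}\rho(u,v),\qquad f_{\mathrm{def}}=0 .
\end{equation}
Here $C_0=\max\{8,\sqrt{2(C_1+2)}\}$, where $C_1$ is the absolute constant of Lemma~\ref{lem:subg}. We take $C=72C_0$ and write $s=k/(4C_0)$. The hypothesis $n\ge C\kappa/\nu$ and Lemma~\ref{lem:W}(a) give
\begin{equation}\label{eq:small}
s\ge6\kappa,\qquad W(s)\le\eta^6 .
\end{equation}

\subsection{Analysis}

Fix a dataset $x$; we omit it from the notation when there is no ambiguity. Let $H=\{v:f_v\ge k\}$. Elements of $H$ are \emph{heavy} and all others are \emph{light}. Let $c_u=T(\{u\})$ be the cost of serving $u$ alone. The first two lemmas hold for any choice of parameters.

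\begin{lemma}[Transportation Cost]\label{lem:T}
Let $L$ be admissible.

\emph{(a)} If one record changes from $a$ to $b$, then $T(L)$ changes by at most $\rho(a,b)$.

\emph{(b)} $T(L)^p\ge\sum_{u\in L}c_u^p$.

\emph{(c)} Every subset of $H$ is admissible and has cost $0$.
\end{lemma}

\begin{proof}
(a) The set of plans does not depend on the data. The changed record ships at most one unit, so by the triangle inequality the cost of each plan changes by at most $\rho(a,b)$.

(b) Column $u$ of a plan for $L$ is a plan for $\{u\}$. Hence $T(L)\ge\sum_uc_u$, and $(\sum_uc_u)^p\ge\sum_uc_u^p$.

(c) We have $k|H|\le\sum_{v\in H}f_v\le n$. Each heavy $v$ can take $k/f_v$ units from each of its own records at no cost.
\end{proof}

If equality held in (b) and all lists were admissible, the elements would be listed independently. We compare $P$ with this idealized distribution. Let $Q$ be the distribution on all subsets of $\X$ that includes each $v$ independently with odds $o_v=e^{\theta_v-c_v^p}$, that is, with probability $o_v/(1+o_v)$. Put
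\[
\Lambda=\sum_{u\notin H}o_u,\qquad B=\sum_{v\in H}e^{-(\beta_vt)^p}.
\]

\begin{lemma}[Comparison]\label{lem:compare}
We have $P(L)\le e^\Lambda Q(L)$ for all $L$, and $P[L\not\subseteq H]\le\Lambda$. Moreover, with probability at least $1-\Lambda-2B$, every unlisted $v$ has $f_v<k+2t$ and every listed $v$ has $|\hat f_v-f_v|\le t$.
\end{lemma}

\begin{proof}
Let $R(L)=\exp(\sum_{u\in L}c_u^p-T(L)^p)$ if $L$ is admissible, and $R(L)=0$ otherwise. Then $P(L)=Q(L)R(L)/\E_Q[R]$. By Lemma~\ref{lem:T}, $R\le1$ everywhere and $R=1$ on subsets of $H$. Therefore
\[
1\ge\E_Q[R]\ge Q[L\subseteq H]=\prod_{u\notin H}(1+o_u)^{-1}\ge e^{-\Lambda}.
\]
This shows that $P(L)\le e^\Lambda Q(L)$ for all $L$, and that $P(L)\ge Q(L)$ for $L\subseteq H$. In particular, $P[L\subseteq H]\ge1-\Lambda$.

If $f_v\ge k+2t$, then $c_v=0$ and $Q[v\notin L]\le e^{-\theta_v}\le e^{-(\beta_vt)^p}$. So the event $\{v:f_v\ge k+2t\}\subseteq L\subseteq H$ has probability at least $1-\Lambda-B$ under $Q$, and hence under $P$. Given any such $L$, the probability that some $|Z_v|$ exceeds $t$ is at most $B$.
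\end{proof}

The next lemma bounds $\Lambda$ by charging every light element to the records that would serve it. We prove it with $c_u/2$ in place of $c_u$, because the analysis of concentrated privacy needs this slack.

\begin{lemma}[Light Elements]\label{lem:light}
Use the parameters \eqref{eq:params}, and let $\omega_a=\min\{f_a/k,1\}$. For every light $u$,
\begin{equation}\label{eq:light}
o_u\le e^{\theta_u-(c_u/2)^p}\le2\omega_uw_s(u)+2\sum_{a\ne u}\omega_ae^{-(s\eps(a,u))^p}.
\end{equation}
Furthermore, $\Lambda\le\Lambda':=\sum_{u\notin H}e^{\theta_u-(c_u/2)^p}\le16W(s)$ and $B\le4W(s)$.
\end{lemma}

\begin{proof}
Take an optimal plan $\pi$ for $\{u\}$ and let $\sigma(a)=\frac1k\sum_{i:x_i=a}\pi(i,u)$. Then $\sigma$ is a probability distribution with $\sigma(a)\le\omega_a$, and
\[
c_u=\sum_a\sigma(a)\,k\rho(a,u)=4\sum_a\sigma(a)\,s\eps(a,u).
\]
By Markov's inequality, the points $a$ with $s\eps(a,u)\le c_u/2$ have $\sigma$-mass at least $1/2$. Thus
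\begin{equation}\label{eq:markov}
e^{-(c_u/2)^p}\le2\sum_{a\in\X}\omega_ae^{-(s\eps(a,u))^p}.
\end{equation}
For every $v$ we have $\beta_vt=4s\min_{a\ne v}\eps(a,v)$, and so $e^{-(\beta_vt)^p}\le w_s(v)$. Since $u$ is light, $e^{\theta_u}\le e^{-(\beta_ut)^p}\le\min\{1,w_s(u)\}$. Multiply \eqref{eq:markov} by $e^{\theta_u}$. Using the bound $w_s(u)$ for the term $a=u$ and the bound $1$ for the other terms gives \eqref{eq:light}.

Now $\sum_a\omega_a\le n/k=3/\nu$, so Lemma~\ref{lem:W}(b) applies. Summing \eqref{eq:light} over $u$ gives $\Lambda'\le4\sum_a\omega_aw_s(a)\le16W(s)$. Finally, $\omega=1$ on $H$, so $B\le\sum_a\omega_aw_s(a)\le4W(s)$.
\end{proof}

By \eqref{eq:small}, we have $\Lambda\le\Lambda'\le1$ on \emph{every} dataset. We can now prove Theorem~\ref{thm:main}(a) and (b).

\para{Privacy.}
Suppose one record changes from $a$ to $b\ne a$, and let $r=\rho(a,b)$. Only $f_a$ and $f_b$ change, and $\beta_a,\beta_b\le r$.

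Let $p=1$. By Lemma~\ref{lem:T}(a), each score changes by at most $\beta_a+\beta_b+r\le3r$. Hence $\D_\infty(P_x\|P_{x'})\le6r$. The noisy counts add at most $2r$. The total is $8r\le\eps(a,b)$.

Let $p=2$. Now the change in the score can be much larger than $r$. This happens only if $T(L)$ is large, or if $a$ or $b$ is classified wrongly although its count is far from the threshold. Both events have Gaussian tails, and Lemma~\ref{lem:cdp} in Appendix~\ref{app:cdp} deduces that $\D_*(P_x\|P_{x'})\le C_1r^2$. The noisy counts add at most $2r^2$. The total is $(C_1+2)r^2\le\frac12\eps(a,b)^2$.

\para{Utility.}
Since $k+2t=\nu n$ and $f_{\mathrm{def}}=0$, the event in Lemma~\ref{lem:compare} implies that all errors are at most $\nu n$. By Lemma~\ref{lem:light} and \eqref{eq:small}, it fails with probability at most $24W(s)\le24\eta^6\le\eta$.

\para{Running Time.}
We draw $L$ exactly by rejection sampling. Heavy elements are proposed independently, and light ones by a Poisson process whose intensity dominates \eqref{eq:light}. A transportation problem has to be solved only when a light element is proposed, and this is rare. Appendix~\ref{app:time} gives the proof.

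\subsection{Lower Bound}

The packing in \cite{GKMS23} moves one block of identical records to one of $d$ neighbors. We start from about $1/\nu$ blocks and move any one of them to any other point.

\begin{lemma}\label{lem:pack}
Suppose $M$ is $(\eps,p)$-private and $(\nu,\eta)$-accurate on $\X^n$. Let $\ell=\lfloor2\nu n\rfloor+1$. Then $\ell\le n$, and every $A\subseteq\X$ with $|A|\le n/\ell$ satisfies $\sum_{a\in A}w_\ell(a)\le1.25\,\eta$.
\end{lemma}

\begin{proof}
Since $2\nu n<n$, we have $\ell\le n$. Let $x$ be a dataset with at least $\ell$ copies of each $a\in A$. For $a\in A$ and $u\ne a$, obtain $x^{a,u}$ from $x$ by changing $\ell$ copies of $a$ to $u$. The count vectors of $x$ and of all the $x^{a,u}$ are distinct and congruent modulo $\ell$. Any two are therefore at $\ell_\infty$ distance at least $\ell>2\nu n$. So the sets $S_{a,u}$ of accurate outputs for the $x^{a,u}$ are pairwise disjoint, and none contains an accurate output for $x$. It follows that $\sum_{a,u}\Pr[M(x)\in S_{a,u}]\le\eta$.

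We claim that
\[
\Pr[M(x)\in S_{a,u}]\ge(1-\eta)^2e^{-(\ell\eps(a,u))^p}.
\]
For $p=1$ this follows directly from group privacy. For $p=2$, group privacy gives $\D_2(M(x^{a,u})\|M(x))\le(\ell\eps(a,u))^2$, and the Cauchy--Schwarz inequality gives $P_1(S)^2\le e^{\D_2(P_1\|P_0)}P_0(S)$ for any distributions $P_0,P_1$ and event $S$. Summing the claim over $a$ and $u$ and using $(1-\eta)^{-2}\le1.25$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
If $\ell=1$, then Lemma~\ref{lem:pack} for singletons contradicts $\max_aw_1(a)>2\eta$. So $2\nu n\ge1$, and hence $\ell\le4\nu n$. Let $j=\lfloor1/(4\nu)\rfloor$. Then $2\le j\le n/\ell$ and $m\le1/\nu<4(j+1)\le6j$. Any $m$ points can thus be split into six sets to which Lemma~\ref{lem:pack} applies, which gives $W(\ell)\le7.5\eta$. By Lemma~\ref{lem:W}(a),
\[
W(10\ell)\le(7.5\eta)^{10}\le7.5\eta\cdot0.75^9\le\eta .
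\]
Therefore $\kappa\le10\ell\le40\nu n$.
\end{proof}

\subsection{Application to Distribution Estimation}

The histogram algorithm of \cite{GKMS23} yields an estimator of a distribution on $\{0,1\}^d$ with squared error $\tilde O(\frac{\log d}{\eps_0n}+\frac1n)$. A reduction of the same kind, given in Appendix~\ref{app:dist}, now yields the following bound. Under concentrated privacy it reduces the dependence on $d$ to $\sqrt{\log d}$.

\begin{corollary}\label{cor:dist}
Given $n$ independent samples from a distribution $\phi$ on a product domain, an $\eps_0$-$\nabla_0$DP ($p=1$) or $\eps_0$-$\nabla_0$CDP ($p=2$) algorithm can output $\hat\phi$ such that, with probability at least $0.9$,
\[
\|\hat\phi-\phi\|_2^2=O\bigg(\frac{\big(\ln(2\Delta+\eps_0n)\big)^{1/p}}{\eps_0n}+\frac1n\bigg).
\]
\end{corollary}

\section{Discussion}

\para{Interpretation.}
Corollary~\ref{cor:attr} tells a curator what stronger protection of selected attributes costs. For binary attributes, the $j$th most sensitive one imposes a requirement proportional to $(\ln(jm/\eta))^{1/p}/\eps_j$, and only the largest requirement matters. For constant $\nu$ and $\eta$, one can therefore divide the parameters of a constant number of attributes by $(\log d)^{1/p}$ and lose only a constant factor in sample size.

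\para{Limitations.}
We have not optimized the constant $C$. Our lower bounds assume $\eta\le0.1$, whereas the $\Omega(\log d/(\eps_0\nu))$ bound of \cite{GKMS23} also covers algorithms that succeed with small constant probability. The time bound is proved only for weighted Hamming metrics and assumes exact real arithmetic. The running time depends on the data and is not part of the protected output.

\section{Conclusion}

Under both pure and concentrated partial DP, the sample complexity of histograms is governed by a single quantity, the resolution of the privacy metric. One mechanism attains it for all metrics, and does so in near-linear expected time in the per-attribute setting.

\para{Further work.}
We do not know the leading constant under concentrated privacy, or under pure privacy when $\log(1/\nu\eta)$ is comparable to $\log d$. It would also be useful to have a finite-precision implementation with worst-case running time, as \cite{BV19,KLW25} provide for standard DP.

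\appendix
\section{Deferred Proofs from Section~\ref{sec:hist}}

\subsection{Privacy Analysis: The Concentrated Case}\label{app:cdp}

We use a standard property of subgaussian variables \cite[Proposition~2.5.2 and Lemma~2.6.8]{Ver18}. If $\E[e^{U^2/A^2}]\le8$ for some $A>0$, then $\E|U|=O(A)$ and
\begin{equation}\label{eq:mgf}
\ln\E[e^{hU}]\le h\,\E[U]+O(A^2h^2)\qquad\text{for all }h\in\mathbb{R}.
\end{equation}

\begin{lemma}\label{lem:subg}
There is an absolute constant $C_1$ with the following property. Let $P,P'$ be distributions on a finite set with $P'\propto Pe^{-Y}$. Suppose that $|Y|\le2rG+3r^2$, where $r>0$, $G\ge0$, and $\E_P[e^{G^2/12}]\le6$. Then $\D_*(P\|P')\le C_1r^2$.
\end{lemma}

\begin{proof}
Let $\Phi(h)=\ln\E_P[e^{hY}]$. Since $P/P'=e^{Y+\Phi(-1)}$, for all $h>0$ we have
\begin{equation}\label{eq:renyi}
h\,\D_{1+h}(P\|P')=\Phi(h)+h\,\Phi(-1).
\end{equation}
It suffices to bound the right side by $O(r^2(h+h^2))$.

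If $r\le1$, then $Y^2\le r^2(8G^2+18)$, so $\E_P[e^{Y^2/(96r^2)}]\le6e^{18/96}\le8$. Apply \eqref{eq:mgf} to $Y$. The terms involving $\E_P[Y]$ cancel in \eqref{eq:renyi}, leaving $O(r^2(h^2+h))$.

If $r>1$, apply \eqref{eq:mgf} to $G$ instead. For all real $h$,
\[
\Phi(h)\le3r^2|h|+\ln\E_P[e^{2r|h|G}]\le3r^2|h|+O(r|h|+r^2h^2)=O\big(r^2(|h|+h^2)\big).
\]
Substituting this into \eqref{eq:renyi} again gives $O(r^2(h+h^2))$.
\end{proof}

\begin{lemma}\label{lem:cdp}
Let $p=2$, and assume \eqref{eq:params} and \eqref{eq:small}. If $x'$ arises from $x$ by changing one record from $a$ to $b\ne a$, then $\D_*(P_x\|P_{x'})\le C_1\rho(a,b)^2$.
\end{lemma}

\begin{proof}
Let $r=\rho(a,b)$. Unprimed quantities refer to $x$ and primed ones to $x'$, except that $\Lambda'$ keeps its meaning from Lemma~\ref{lem:light}. Define
\[
Y(L)=\sum_{v\in\{a,b\}}(\theta_v-\theta'_v)\big(\one[v\in L]-\one[\theta_v>0]\big)+T'(L)^2-T(L)^2 .
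\]
This differs from $q_x(L)-q_{x'}(L)$ by a constant independent of $L$, so $P'\propto Pe^{-Y}$.

Let $J_v$ indicate the event $\one[v\in L]\ne\one[\theta_v>0]$. The derivative of $\psi$ at $z$ is $2|z|$, so $|\psi(z\pm\beta)-\psi(z)|\le2\beta|z|+\beta^2$. As $\beta_a,\beta_b\le r$, this gives $|\theta_v-\theta_v'|\le2r\sqrt{|\theta_v|}+r^2$ for $v\in\{a,b\}$. Lemma~\ref{lem:T}(a) gives $|T'^2-T^2|\le2rT+r^2$. Hence
\[
|Y|\le2rG+3r^2,\qquad\text{where } G=T+\sqrt{|\theta_a|}\,J_a+\sqrt{|\theta_b|}\,J_b .
\]

We bound the three parts of $G$ separately. If $\theta_v>0$, then $v$ is heavy and $o_v=e^{\theta_v}$. If $\theta_v\le0$, then $o_v\le e^{\theta_v}$. In both cases $Q[J_v=1]\le e^{-|\theta_v|}$. So Lemma~\ref{lem:compare} and $\Lambda\le1$ give
\[
\E_P\big[e^{|\theta_v|J_v}\big]\le e^\Lambda\,\E_Q\big[e^{|\theta_v|J_v}\big]\le2e .
\]
For $T$, we use Lemma~\ref{lem:T}(b) in the numerator below, and keep only the subsets of $H$ in the denominator:
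\[
\E_P\big[e^{3T^2/4}\big]
=\frac{\sum_L\exp\big(\sum_{v\in L}\theta_v-T(L)^2/4\big)}{\sum_L\exp\big(\sum_{v\in L}\theta_v-T(L)^2\big)}
\le\frac{\prod_{v\in\X}\big(1+e^{\theta_v-(c_v/2)^2}\big)}{\prod_{v\in H}(1+e^{\theta_v})}
\le e^{\Lambda'}\le e .
\]
Finally, $G^2/12$ is at most the average of $\frac34T^2$, $\frac34|\theta_a|J_a$, and $\frac34|\theta_b|J_b$. By convexity, $\E_P[e^{G^2/12}]\le2e\le6$, and Lemma~\ref{lem:subg} applies.
\end{proof}

\subsection{Running Time: Proof of Theorem~\ref{thm:main}(b)}\label{app:time}

We first sort the records, in time $O(nd\log(2n))$, to obtain the nonzero counts and the set $H$. The following lemma then does the sampling. It uses Brenner's theorem \cite{Bre08} that a transportation problem with $n$ sources and $j$ sinks can be solved in time $O(nj^2(\log n+j\log j))$.

\begin{lemma}\label{lem:sample}
Let $\rho$ be a weighted Hamming metric, let all $\beta_v$ be equal, and let $n/k\le3/\nu$. Suppose that $(\mu_u)_{u\in\X}$ are nonnegative numbers with $\mu_u\ge o_u$ for all light $u$ and with total $\mu\le m^{-5}$. Suppose also that time $O(nd)$ suffices to compute $\mu$, to compute any one $\mu_u$, or to draw $u$ with probability $\mu_u/\mu$. Then we can sample exactly from $P_x$ in expected time $O(nd\log(2n))$.
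\end{lemma}

\begin{proof}
Repeat the following round until a list is accepted.
\begin{enumerate}
\item Put each $v\in H$ into $L$ independently with odds $e^{\theta_v}$.
\item Draw $N\sim\mathrm{Poisson}(\mu)$, draw $N$ independent points from $(\mu_u/\mu)_u$, and add the light ones to the set $L$.
\item If $L$ is not admissible, reject. Otherwise accept with probability
\[
\alpha(L)=e^{-T(L)^p}\prod_{u\in L\setminus H}\frac{e^{\theta_u}}{e^{\mu_u}-1}.
\]
\end{enumerate}
By Lemma~\ref{lem:T}(b), $\alpha(L)\le\prod_{u\in L\setminus H}o_u/\mu_u\le1$. In Step~2, the multiplicities of the points $u$ are independent $\mathrm{Poisson}(\mu_u)$ variables. So each light $u$ is included independently with odds $e^{\mu_u}-1$. The probability that a round proposes and accepts an admissible $L$ is therefore proportional to $e^{q_x(L)}$, as required.

If $N=0$, then $L\subseteq H$ and $\alpha(L)=1$, and we accept with no further computation. The expected number of rounds is thus at most $e^\mu\le e$. Steps~1 and~2, including the removal of duplicates, take time $O((1+N^2)nd)$, which has expectation $O(nd)$. Step~3 needs work only when $N\ge1$, an event of probability at most $m^{-5}$. An admissible list has at most $\min\{3/\nu,|\X|\}\le4m$ elements, so its distances to the records and its values $\mu_u$ take time $O(mnd)$. After adding a zero-cost sink for unused supply, $T(L)$ is the value of a transportation problem with $n$ sources and at most $4m+1$ sinks. So Step~3 takes time $O(m^5nd\log(2n))$ when it is needed. Each round therefore has expected cost $O(nd\log(2n))$, and Wald's identity completes the proof.
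\end{proof}

It remains to supply the intensities for the parameters \eqref{eq:params}. We use $z_j=z_j(s)$, $g$, and $\bar w_s$ from the proof of Lemma~\ref{lem:W}(c). Define
\[
K(a,u)=\prod_{j:a_j\ne u_j}e^{-(s\eps_j)^p}\quad(u\ne a),\qquad K(a,a)=\bar w_s,\qquad \mu_u=2\sum_a\omega_aK(a,u).
\]
We have $K(a,u)\ge e^{-(s\eps(a,u))^p}$ for $u\ne a$, and $K(u,u)\ge w_s(u)$. So \eqref{eq:light} gives $\mu_u\ge o_u$ for light $u$.

By \eqref{eq:g}, $g(\kappa)\le\eta/m$. Since $s\ge6\kappa$, the argument of Lemma~\ref{lem:W}(a) gives $g(s)\le(\eta/m)^6$, and hence $\bar w_s\le2(\eta/m)^6$. Each row of $K$ sums to $2\bar w_s$. By Lemma~\ref{lem:W}(b),
\[
\mu=4\bar w_s\sum_a\omega_a\le32\eta^6m^{-5}\le m^{-5}.
\]

At most $n$ of the $\omega_a$ are nonzero, so $\mu$ and each $\mu_u$ can be computed in time $O(nd)$. To draw a point, choose $a$ with probability proportional to $\omega_a$, and return it with probability $1/2$. Otherwise choose the first attribute to change, taking $j$ with probability $z_j\prod_{i>j}(1+z_i)/\bar w_s$. Then change each attribute $i>j$ independently with probability $z_i/(1+z_i)$. Every changed attribute gets a uniformly random different value. This takes time $O(n+d)$ and has the required distribution, so Lemma~\ref{lem:sample} applies. The accepted list has expected size $O(n)$, so adding the noise and writing the output take expected time $O(nd)$. \qed

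\subsection{The Leading Constant: Proof of Theorem~\ref{thm:sharp}}

Let $\|a-u\|_0$ be the Hamming distance, and let $r=(1-6\gamma)\eps_0$. We run Algorithm~\ref{alg} with $p=1$ and
\[
k=2(1-\gamma)\nu n,\quad t=\gamma\nu n,\quad \rho(a,u)=r\|a-u\|_0,\quad \beta_v=\beta=\gamma\eps_0,\quad f_{\mathrm{def}}=\nu n .
\]
Then $1\le n/k\le1/\nu$. The hypothesis on $n$ gives $kr\ge\ln\Delta$ and $\xi:=e^{-\beta t}\le(\gamma\nu\eta)^6$.

Define $\omega$ and $\sigma$ as in Lemma~\ref{lem:light} and its proof, so that $c_u=\sum_a\sigma(a)k\rho(a,u)$ and $\sigma\le\omega$. For light $u$, Jensen's inequality gives
\[
o_u\le\xi e^{-c_u}\le\xi\sum_a\sigma(a)e^{-k\rho(a,u)}\le\xi\sum_a\omega_a\Delta^{-\|a-u\|_0}=:\mu_u .
\]
For every $a$, we have $\sum_u\Delta^{-\|a-u\|_0}=\prod_j\big(1+\frac{|\X_j|-1}\Delta\big)\le e$. Hence $\Lambda\le\mu:=\sum_u\mu_u\le e\xi/\nu$. Also $B=|H|\xi\le\xi/\nu$. Therefore
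\begin{equation}\label{eq:sharp}
\Lambda+2B\le\mu+2B\le5\xi/\nu\le\gamma\eta\nu^5 .
\end{equation}

\para{Privacy.}
By the triangle inequality for $\D_\infty$, it suffices to change one attribute of one record, say from record $a$ to record $b$. Then $\sum_{v\in L}\theta_v$ changes by $\beta(\one[b\in L]-\one[a\in L])$, which is at most $\beta$ in absolute value. So $q_x(L)-q_{x'}(L)\le\beta+r$.

The usual analysis of the exponential mechanism would pay $r$ a second time for the normalizing constant. We avoid this because $T_x(L)-T_{x'}(L)\le0$ whenever $L\subseteq H$, and $P_x[L\not\subseteq H]\le\Lambda\le\gamma$. Indeed,
\[
\frac{\sum_Le^{q_{x'}(L)}}{\sum_Le^{q_x(L)}}=\E_{P_x}\big[e^{q_{x'}-q_x}\big]\le e^\beta\,\E_{P_x}\big[e^{T_x-T_{x'}}\big]\le e^\beta\big(1+\gamma(e^r-1)\big)\le e^{\beta+2\gamma\eps_0},
\]
where the last step uses $r\le\eps_0\le1$. Thus $\D_\infty(P_x\|P_{x'})\le r+2\beta+2\gamma\eps_0$. The noisy counts add at most $2\beta$, for a total of $r+6\gamma\eps_0=\eps_0$.

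\para{Utility.}
By Lemma~\ref{lem:compare} and \eqref{eq:sharp}, with probability at least $1-\eta$, every listed element has error at most $t\le\nu n$ and every unlisted element has $0\le f_v<k+2t=2\nu n$. The default value $\nu n$ is within $\nu n$ of any such count.

\para{Running Time.}
By \eqref{eq:sharp}, $\mu\le\nu^5\le m^{-5}$. To draw from $(\mu_u/\mu)_u$, choose $a$ with probability proportional to $\omega_a$. Then draw each attribute independently, with weight $1$ on $a_j$ and weight $1/\Delta$ on each other value. Lemma~\ref{lem:sample} applies as before.

\para{Lower Bound.}
Lemma~\ref{lem:pack} for a singleton gives $\Delta e^{-\ell\eps_0}\le1.25\eta\le1/8$. Hence
\[
(2\nu n+1)\eps_0\ge\ell\eps_0\ge\ln\Delta+\ln8\ge\ln\Delta+\eps_0,
\]
so $n\ge\ln\Delta/(2\eps_0\nu)$. \qed

\subsection{Distribution Estimation: Proof of Corollary~\ref{cor:dist}}\label{app:dist}

Let $\eta=0.05$ and $\nu=C'(\ln(2\Delta+\eps_0n))^{1/p}/(\eps_0n)$, where $C'\ge2$ is a large constant. If $\nu>0.1$, output the zero vector, whose squared error is at most $1<10\nu$.

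Otherwise, $m\le1/\nu\le\eps_0n$, so $\ln(\Delta m/\eta)=O(\ln(2\Delta+\eps_0n))$. For large enough $C'$, Corollary~\ref{cor:attr} thus provides a private $(\nu,\eta)$-accurate histogram $\hat f$. Set $\hat\phi_v=\hat f_v/n$ if $\hat f_v\ge2\nu n$, and $\hat\phi_v=0$ otherwise.

Suppose $\hat f$ is accurate. A retained element has $f_v/n\ge\nu$ and $|\hat\phi_v-f_v/n|\le\nu$. A discarded element has $f_v/n<3\nu$. In both cases $(\hat\phi_v-f_v/n)^2\le3\nu f_v/n$, so $\|\hat\phi-f/n\|_2^2\le3\nu$. Also $\E\|f/n-\phi\|_2^2\le1/n$, so $\|f/n-\phi\|_2^2\le20/n$ with probability at least $0.95$. With probability at least $0.9$ both bounds hold, and then $\|\hat\phi-\phi\|_2^2\le6\nu+40/n$. \qed

\end{document}
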